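\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact MUSIC With Full Bias Correction: Stability Threshold and Tight Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact MUSIC method of Wu, Liao, Ding and Xiao performs $E$ corrected gradient steps between two combinations. Its convergence theorem reaches only a neighborhood of the minimizer. It also excludes the full correction $\beta=1$, the only gain for which the method can be exact on heterogeneous data. We analyze the unchanged recursion at $\beta=1$ for arbitrary $\mu$-strongly convex and $L$-smooth objectives. Let $b$ and $\gamma$ be the largest and smallest positive eigenvalues of $I-Z$, where $Z$ is the combination matrix. For small step sizes $\alpha$, the stability threshold is exactly $(E+2)b=4$. If $Eb\le1/8$, every step size $\alpha\le1/L$ gives exact linear convergence. The worst-case exponent per round is then $\min\{\mu\alpha E,\gamma/(\alpha L)\}$, up to absolute constants. A periodic orbit shows that $1/8$ cannot be replaced by a number above $3$. The main proof compares each gradient with all past and future combination iterates, through a filter that is exact on the resonance band of the network.
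\end{abstract}

\section{Introduction and Motivation}

\IEEEPARstart{M}{any} estimation and learning tasks ask a network of agents to minimize the sum of their private convex losses. A message usually costs much more than a gradient, so it is attractive to take several local steps between exchanges. These steps pull each agent toward its own minimizer, and a correction is needed to cancel the pull.

Wu, Liao, Ding and Xiao \cite{music} proposed a simple rule, called exact MUSIC (Multi-Updates SIngle-Combination). The correction of exact diffusion \cite{ed}, multiplied by a gain $\beta\in[0,1]$, is added after each of $E$ local steps. Their main result \cite[Theorem 2]{music} bounds the squared error after $k$ rounds by a multiple of $(1-\mu\alpha)^{kE}$ plus a constant. It assumes bounded gradients and bounded disagreement, and its hypothesis forces $\beta<1$. In their least squares experiment with $\beta=1$, the method converges exactly for $E\le4$ and diverges for $E\ge5$.

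This paper asks for which $E$ the fully corrected method converges, and how fast. Existing analyses of related methods divide the correction by $E$. With that scaling, the energy that a combination adds to the correction is offset by the energy that averaging removes from the estimates. In exact MUSIC the first quantity is larger by a factor of order $E$, and a different argument is needed.

\subsection{Related Work}

\textbf{Exact methods with one update.} Exact diffusion \cite{ed} and NIDS \cite{nids} correspond to $E=1$. The standard bound for NIDS is $O((\kappa+1/\gamma)\log(1/\epsilon))$ rounds, where $\kappa=L/\mu$.

\textbf{Multiple updates with a reduced gain.} The closest algorithm is Alghunaim's Local Exact-Diffusion \cite{led}. It has a free gain, and at gain one it coincides with fully corrected MUSIC. Its convergence theorems take the gain $1/E$ and a sufficiently small step. Decentralized Scaffnew \cite{proxskip} and FlexATC \cite{flexatc} communicate at random times and allow $\alpha=1/L$. With $E$ steps per round on average, they also use the gain $1/E$, and their exponent per round is of order $\min\{\mu\alpha E,\gamma/E\}$. None of these results covers gain one with $E\ge2$.

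\textbf{Accelerated exact methods.} The worst-case number of gossip rounds for black-box procedures is of order $\sqrt{\kappa\chi}\log(1/\epsilon)$, where $\chi$ is the condition number of the gossip matrix \cite{scaman}. Methods with momentum attain it \cite{scaman,opapc}. Communication is also accelerated by using local steps to solve proximal subproblems \cite{apda}.

\textbf{Primal-dual methods with little extrapolation.} Replacing the $E$ local steps of MUSIC by one proximal step gives the Chambolle--Pock method \cite{cp}, with extrapolation $\theta=1/E$ and normalized step product $Eb$. The convergence result of \cite{bug} requires $\theta>1/2$. Its extension to small $\theta$ \cite{upad} allows a step product of order $\theta$, which means $b=O(E^{-2})$. We reach $b$ of order $E^{-1}$, with explicit gradient steps and for smooth strongly convex objectives.

\textbf{Tools.} Comparing a gradient with past and future iterates is the idea behind the noncausal multipliers of Zames and Falb \cite{zf}. The continuation argument is adapted from Megretski and Rantzer \cite{mr}; see \cite{lrp} for such methods in optimization. Our periodic example is modeled on the heavy-ball cycles of \cite{gtd}.

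\subsection{Contributions and organization}

All results concern the recursion of \cite{music} with $\beta=1$. Neither bounded gradients nor bounded disagreement is assumed.
\begin{itemize}
\item For small steps, the method converges exactly if $(E+2)b<4$ and can diverge if $(E+2)b>4$ (Theorem \ref{thm1}).
\item Our main result, Theorem \ref{thm2}, allows every $\alpha\le1/L$ when $Eb\le1/8$. The squared error tends to zero like $\exp(-c\nu k)$, where $c>0$ is an absolute constant and
\begin{equation}\label{nu}
\nu=\min\Big\{\mu\alpha E,\ \frac{\gamma}{\alpha L}\Big\}.
\end{equation}
For the same combination matrix, the network term is at least $E$ times that of \cite{proxskip,flexatc}.
\item The exponent \eqref{nu} is tight on every network, up to a constant factor (Proposition \ref{prop1}). With lazy weights, exact MUSIC attains the optimal order of communication rounds (Corollary \ref{cor1}).
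\item At the full step size, the method can cycle strictly inside the region $(E+2)b<4$ (Proposition \ref{prop2}).
\end{itemize}
We do not determine the best constant in the condition on $Eb$; it lies between $1/8$ and $3$. The constant $c$ is not optimized either.

Section \ref{II} recalls the method. Section \ref{III} treats small steps and develops the common lemmas. Section \ref{IV} proves the main result and discusses its sharpness, and Section \ref{V} concludes.

\subsection{Notations}

Superscripts $t$ count gradient steps and subscripts $k$ count rounds. For a sequence $z_k$, put $\Delta z_k=z_{k+1}-z_k$ and $\bar z_k=(z_k+z_{k+1})/2$. For $A\succeq0$, we write $\|z\|_A^2=\ip{z}{Az}$, and $A^\dagger$ is the pseudoinverse. The convex conjugate of $F$ is $F^*$. Sums over $k$ run over $k\ge0$ unless stated otherwise.

\section{Preliminaries}\label{II}

A network of $N\ge2$ agents seeks $x^*=\arg\min_{x\in\R^p}\sum_{i=1}^Nf_i(x)$. For a stacked vector $x\in\R^{Np}$, put $f(x)=\sum_if_i(x_i)$, and let $\mathbf x^*=\mathbf 1\otimes x^*$. The following assumptions hold throughout.

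\begin{assumption}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $0<\alpha\le1/L$.
\end{assumption}
\begin{assumption}
$Z=\overline W\otimes I_p$, where $\overline W$ is symmetric, doubly stochastic and positive definite, and its eigenvalue $1$ is simple.
\end{assumption}

The extreme positive eigenvalues of $I-Z$ therefore satisfy $0<\gamma\le b<1$. Starting from $v^0=x^0$, and with $t^0=E\lfloor t/E\rfloor$, exact MUSIC performs
\begin{align}
v^{t+1}&=x^t-\alpha\nabla f(x^t),\label{m1}\\
x^{t+1}&=\begin{cases}
v^{t+1}+\beta(x^{t^0}-v^{t^0})&\text{if }E\nmid t+1,\\
Z\big(v^{t+1}+\beta(x^{t^0}-v^{t^0})\big)&\text{if }E\mid t+1.
\end{cases}\label{m2}
\end{align}

\begin{remark}\textbf{(Necessity of $\beta=1$)}
Suppose that $\beta<1$ and $x^{kE}\to\mathbf x^*$. By \eqref{m2},
\begin{equation}\label{corr}
x^{(k+1)E}-v^{(k+1)E}=\beta(x^{kE}-v^{kE})-(Z^{-1}-I)x^{(k+1)E},
\end{equation}
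so the correction tends to zero. In the limit, $E$ plain gradient steps on $f_i$ map $x^*$ to itself. This map is a contraction, so $x^*$ minimizes every $f_i$. Exactness on heterogeneous data thus requires $\beta=1$. The hypothesis of \cite[Theorem 2]{music} can be written as $\beta\le(1-\vartheta^E)(1-\beta\vartheta b/(1-\vartheta))$ for a certain $\vartheta\in(0,1)$, and it excludes this value.
\end{remark}

From now on $\beta=1$. Put $m=\alpha\mu$, $\ell=\alpha L\le1$, $A=Z^{-1}-I$, and
\[
F(e)=\alpha\big(f(\mathbf x^*+e)-f(\mathbf x^*)-\ip{\nabla f(\mathbf x^*)}{e}\big).
\]
The positive eigenvalues of $A$ lie in $[\gamma,b/(1-b)]$. The function $F$ belongs to the class $\cF$ of $m$-strongly convex, $\ell$-smooth functions on $\R^{Np}$ with $F(0)=0$ and $\nabla F(0)=0$. Define
\[
e^t=x^t-\mathbf x^*,\qquad g^t=\nabla F(e^t),\qquad z_k=e^{kE},\qquad h_k=x^{kE}-v^{kE}-\alpha\nabla f(\mathbf x^*).
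\]
Then \eqref{m1}--\eqref{corr} become
\begin{equation}\label{err}
e^{t+1}=e^t-g^t+h_{\lfloor(t+1)/E\rfloor},\qquad h_{k+1}=h_k-Az_{k+1}.
\end{equation}
Since $\sum_i\nabla f_i(x^*)=0$, every $h_k$ lies in the range of $A$. A \emph{trajectory} means any solution of \eqref{err} with $F\in\cF$, arbitrary $z_0$, and $h_0\in\operatorname{range}A$. It is \emph{decaying} if $(z_k,h_k)\to0$ at some geometric rate.

For $F\in\cF$ we use the standard facts \cite{nesterov}
\begin{gather}
F(e)\ge\tfrac m2\|e\|^2,\qquad F^*(g)\ge\tfrac1{2\ell}\|g\|^2,\qquad \|\nabla F(e)\|^2\le2F(e),\label{basic}\\
F(e)\ge F(e')+\ip{\nabla F(e')}{e-e'}+\tfrac12\|\nabla F(e)-\nabla F(e')\|^2.\label{interp}
\end{gather}
We also use the Fenchel--Young inequality $\ip ge\le F(e)+F^*(g)$, with equality at $g=\nabla F(e)$.

\section{Exact MUSIC With Small Steps}\label{III}

This section locates the stability threshold. It also reduces both convergence theorems to one estimate on decaying trajectories.

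\subsection{Convergence analysis}

\subsubsection{Additional notations}
The stability margin is $\delta=\min\{1-b,\ 1-(E+2)b/4\}$. If $\delta>0$, then $E\|A\|\le4/\delta$ and
\begin{equation}\label{nubound}
\nu=\min\{mE,\gamma/\ell\}\le\sqrt{E\gamma}\le2.
\end{equation}
The letters $C,c$ denote positive constants that depend only on a lower bound for $\delta$ and may change from line to line. We measure the error by
\[
\Psi_k=\|z_k\|^2+E\|h_k\|_{A^\dagger}^2+EF(z_k).
\]
For \eqref{m1}--\eqref{m2} we have
\[
\Psi_0\le(1+\alpha LE/2)\|x^0-\mathbf x^*\|^2+E\alpha^2\|\nabla f(\mathbf x^*)\|^2/\gamma.
\]
To round $k$ we attach
\begin{align*}
G_k&=\sum_{t=0}^{E-1}g^{kE+t},& J_k&=\sum_{t=0}^{E-1}\frac{2t+1-E}{E}\,g^{kE+t},\\
\Gamma_k&=E\sum_{t=0}^{E-1}\|g^{kE+t}\|^2,& T_k&=\sum_{t=0}^{E-1}\big(F(z_k)+F^*(g^{kE+t})\big).
\end{align*}
By Cauchy--Schwarz and \eqref{basic},
\begin{equation}\label{Gbound}
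\max\{\|G_k\|^2,\|J_k\|^2\}\le\Gamma_k\le2E\ell\,T_k.
\end{equation}
Summing \eqref{err} over one round gives
\begin{equation}\label{d}
d_k:=Eh_k-G_k=\Delta z_k+Az_{k+1}=(I+\tfrac12A)\Delta z_k+A\bar z_k.
\end{equation}
On a decaying trajectory, the following quantities are finite:
\[
\cT=\sum_kT_k,\qquad \cD=\cT+\sum_k\|\bar z_k\|_A^2,\qquad \Psi^*=\sup_k\Psi_k.
\]

\subsubsection{Key lemmas}
We begin with the simplest objective.

\begin{lemma}\label{lem1}\textbf{(Scalar modes)}
Let $F=\frac m2\|\cdot\|^2$, $\rho=(1-m)^E$ and $q=(1-\rho)/m$. Along an eigenvector of $I-Z$ with eigenvalue $\lambda>0$, one round is a linear map with characteristic polynomial
\[
P(X)=X^2-\big(1+(1-\lambda)\rho-\lambda q\big)X+(1-\lambda)\rho.
\]
For some initial state, $\limsup_k\|z_k\|^{1/k}$ equals the largest modulus of a root of $P$. If $\delta>0$, all trajectories of this $F$ are decaying.
\end{lemma}
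\begin{proof}
One round reads
\[
z_{k+1}=(1-\lambda)(\rho z_k+qh_k),\qquad h_{k+1}=h_k-\lambda(\rho z_k+qh_k),
\]
which gives $P$. The second claim holds because $h_k$ is a linear function of $z_k$ and $z_{k+1}$.

We have $0\le P(0)<1$ and $P(1)=\lambda q>0$. Both roots therefore lie in the open unit disk if $P(-1)>0$. Convexity of $t\mapsto(1-m)^t$ gives $q\le E-(E-1)(1-\rho)/2$, and hence
\[
P(-1)\ge\rho\big(4-(E+2)\lambda\big)+\tfrac12(1-\rho)\big(4-(E+1)\lambda\big)>0
\]
when $\delta>0$. On the kernel of $A$ we have $h_k=0$ and $z_{k+1}=\rho z_k$.
\end{proof}

Every initial state in Lemma \ref{lem1} arises from \eqref{m1}--\eqref{m2}: take $x^0=z_0$ and $f_i(x)=\frac\mu2\|x\|^2-\ip{h_{0,i}}{x}/\alpha$.

\begin{lemma}\label{lem2}\textbf{(One round of local updates)}
Every trajectory satisfies
\[
T_k\le\ip{G_k}{z_k}+\ip{J_k}{d_k}-\tfrac12\|J_k\|^2+\Gamma_k-\|G_k\|^2.
\]
\end{lemma}
\begin{proof}
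It suffices to treat $k=0$, and we drop this index. The Fenchel--Young equality and convexity give
\[
F(z)+F^*(g^t)-\ip{g^t}{z}=\ip{g^t}{e^t-e^0}-F(e^t)+F(e^0)\le\sum_{n<t}\ip{g^t-g^n}{e^{n+1}-e^n}.
\]
Put $\xi^n=g^n-G/E$ for $0\le n<E$. These vectors sum to zero, and $e^{n+1}-e^n=d/E-\xi^n$ for $n\le E-2$. Sum over $t<E$ and use $\sum_{n<t}\ip{\xi^t}{\xi^n}=-\frac12\sum_n\|\xi^n\|^2$, where the first sum is over all pairs. This yields
\[
T-\ip Gz\le\ip Jd+E\sum_n\|\xi^n\|^2-\sum_n(n+\tfrac12)\|\xi^n\|^2.
\]
The middle term equals $\Gamma-\|G\|^2$. Finally, $J=\frac2E\sum_n(n+\frac12)\xi^n$ and $\sum_n(n+\frac12)=E^2/2$. Cauchy--Schwarz gives $\|J\|^2\le2\sum_n(n+\frac12)\|\xi^n\|^2$.
\end{proof}

The next lemma views a round as a leapfrog step of an oscillator. Define
\[
y_k=h_k+\tfrac12Az_k,\qquad M=I-\tfrac{E-2}4A,\qquad Q_k=\ip{z_k}{Mz_k}+E\|y_k\|_{A^\dagger}^2.
\]

\begin{lemma}\label{lem3}\textbf{(Energy balance)}
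Every trajectory satisfies
\begin{gather}
\Delta y_k=-A\bar z_k,\qquad M\Delta z_k=E\bar y_k-A\bar z_k-G_k,\label{osc}\\
Q_k-Q_{k+1}=2\|\bar z_k\|_A^2+2\ip{G_k}{\bar z_k}.\label{energy}
\end{gather}
If $\delta>0$, then $Q_0\le C\Psi_0$, and decaying trajectories satisfy $\Psi^*\le C\cD$.
\end{lemma}
\begin{proof}
By \eqref{err}, $\Delta y_k=-A\bar z_k$ and $\bar y_k=h_k-\frac14A\Delta z_k$. Together with \eqref{d}, this proves \eqref{osc}. Substituting \eqref{osc} into $\Delta Q_k=2\ip{\bar z_k}{M\Delta z_k}+2E\ip{\bar y_k}{A^\dagger\Delta y_k}$ proves \eqref{energy}.

If $\delta>0$, then $M=Z^{-1}(I-\frac{E+2}4(I-Z))\succeq\delta I$. Since $E\|A\|\le4/\delta$, the quantities $Q_k$ and $\|z_k\|^2+E\|h_k\|_{A^\dagger}^2$ are within a factor $C$ of each other. Summing \eqref{energy} from $k$ to infinity and applying Fenchel--Young gives $Q_k\le2\cD$. Also $EF(z_k)\le T_k\le\cD$.
\end{proof}

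\begin{lemma}\label{lem4}\textbf{(From bounded dissipation to a linear rate)}
Let $\delta>0$. Suppose that
\begin{equation}\label{key}
\cD\le C\Psi_0
\end{equation}
for all decaying trajectories of all $F\in\cF$. Then every trajectory satisfies $\Psi_k\le C\exp(-c\nu k)\Psi_0$.
\end{lemma}
\begin{proof}
First consider a decaying trajectory. By \eqref{basic},
\[
\sum_kEF(z_k)\le\cD,\qquad \sum_k\|z_k\|^2\le\frac{2\cD}{mE}.
\]
By \eqref{d}, $E\|h_k\|_{A^\dagger}^2=\ip{A^\dagger h_k}{G_k+Az_{k+1}+\Delta z_k}$. Young's inequality and summation by parts give
\begin{align*}
\ip{A^\dagger h_k}{G_k+Az_{k+1}}&\le\tfrac E2\|h_k\|_{A^\dagger}^2+\frac{\|G_k\|^2}{E\gamma}+C\|z_{k+1}\|^2,\\
\sum_k\ip{A^\dagger h_k}{\Delta z_k}&=-\ip{A^\dagger h_0}{z_0}+\sum_k\ip{A^\dagger Az_{k+1}}{z_{k+1}}\le\frac{\Psi_0}{\sqrt{E\gamma}}+\sum_k\|z_k\|^2.
\end{align*}
With \eqref{nubound}, \eqref{Gbound} and \eqref{key}, these bounds show that $\sum_k\Psi_k\le C\Psi_0/\nu$.

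Apply Lemma \ref{lem3} and \eqref{key} to the trajectory started at round $n$. This gives $\Psi_k\le C\Psi_n$ for $n\le k$, and therefore $k\Psi_k\le C\Psi_0/\nu$. So $\Psi$ halves over every block of $\lceil2C/\nu\rceil$ rounds, and it grows by at most a factor $C$ within a block. The claim follows for decaying trajectories.

It remains to show that all trajectories decay. Fix $F\in\cF$, and for $\tau\in[0,1]$ let $F_\tau=(1-\tau)\frac m2\|\cdot\|^2+\tau F\in\cF$. Let $\Phi_\tau$ be the corresponding map of the state $S=(z,h)$ over one round. Call $\tau$ good if all trajectories of $F_\tau$ decay. By Lemma \ref{lem1}, $0$ is good.

The function $\Psi$ is comparable to $\|S\|^2$, uniformly in $\tau$. By the first part, there is one integer $K$ such that $\|\Phi_\tau^K(S)\|\le\frac14\|S\|$ for all $S$ and all good $\tau$. The gradients $\nabla F_\tau$ are $1$-Lipschitz, vanish at zero, and satisfy $\|\nabla F_\tau(e)-\nabla F_{\tau'}(e)\|\le|\tau-\tau'|\|e\|$. Induction over the $KE$ steps gives a number $B$, independent of $\tau,\tau',S$, with
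\[
\|\Phi_\tau^K(S)-\Phi_{\tau'}^K(S)\|\le B|\tau-\tau'|\,\|S\|.
\]
If $\tau$ is good and $|\tau-\tau'|\le1/(4B)$, then $\|\Phi_{\tau'}^K(S)\|\le\frac12\|S\|$ for all $S$, so $\tau'$ is good. Finitely many such moves reach $\tau=1$.
\end{proof}

\begin{theorem}\label{thm1}
Consider \eqref{m1}--\eqref{m2} with $\beta=1$.

(i) If $(E+2)b<4$, there are $C,c>0$, depending only on $\delta$, such that for $\alpha\le c/(LE^2)$,
\[
\|x^{kE}-\mathbf x^*\|^2\le C\exp(-c\nu k)\Psi_0\qquad(k\ge0).
\]

(ii) If $(E+2)b>4$, then for every sufficiently small $\mu\alpha$ the iterates are unbounded on some quadratic problem.
\end{theorem}
\begin{proof}
(i) We verify \eqref{key} on a decaying trajectory. By \eqref{osc},
\[
\sum_k\ip{\bar y_k}{\Delta z_k}=-\ip{y_0}{z_0}+\sum_k\|\bar z_k\|_A^2,\qquad
-\sum_k\ip{A\bar z_k}{\Delta z_k}=\tfrac12\|z_0\|_A^2.
\]
Pairing the second equation of \eqref{osc} with $\Delta z_k$ therefore gives
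\[
\delta\sum_k\|\Delta z_k\|^2\le C\Psi_0+E\cD+\sum_k\|G_k\|\|\Delta z_k\|.
\]
By \eqref{Gbound} and \eqref{d}, it follows that $\sum_k(\|\Delta z_k\|^2+\|d_k\|^2)\le C(\Psi_0+E\cD)$. Now sum Lemma \ref{lem2}, write $z_k=\bar z_k-\frac12\Delta z_k$, and use \eqref{energy} and \eqref{Gbound}:
\[
\cD\le\tfrac12Q_0+\sum_k\Big(\sqrt{\Gamma_k}\big(\tfrac12\|\Delta z_k\|+\|d_k\|\big)+\Gamma_k\Big)
\le C\Psi_0+CE\sqrt\ell\,(\Psi_0+\cD).
\]
If $CE\sqrt\ell\le1/2$, then \eqref{key} holds and Lemma \ref{lem4} applies.

(ii) Take $\lambda=b$ in Lemma \ref{lem1}. As $m\to0$, we have $P(-1)\to4-(E+2)b<0$. So $P$ has a root below $-1$.
\end{proof}

\begin{remark}
For $4/7<b<2/3$, the threshold lies between $E=4$ and $E=5$. This is consistent with the experiment in \cite{music}, where the value of $b$ is not reported.
\end{remark}

\section{Exact MUSIC With Full Steps}\label{IV}

The step size in Theorem \ref{thm1} shrinks with $E$, because the proof bounds terms such as $\ip{J_k}{d_k}$ by norms. We now control them by convexity.

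When $Eb$ is small, the free oscillations of \eqref{osc} are slow. On slow signals, the difference $z_{k+1}-z_k$ can be written exactly as a combination of distant iterates with small total weight. Fenchel--Young then bounds its pairing with the gradients by a fraction of $\cT$. At the remaining frequencies, the linear part of the recursion has the favorable sign.

\subsection{Convergence analysis}

In this subsection $Eb\le1/8$. Then $E\|A\|\le1/7$ and $\delta\ge7/8$, so all constants are absolute. The first lemma relies on a special feature of the full correction: in \eqref{err}, the steps that lead to the $E$ gradient points of round $k$ all use the same $h_k$.

\begin{lemma}\label{lem5}\textbf{(Bounded gradient variation)}
Every decaying trajectory satisfies
\[
\sum_k(\Gamma_k-\|G_k\|^2)\le\sum_k\ip{G_k}{d_k}+3\Psi_0.
\]
\end{lemma}
\begin{proof}
By \eqref{interp} and \eqref{err},
\[
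F(e^{t+1})-F(e^t)\le\ip{g^{t+1}}{h_{\lfloor(t+1)/E\rfloor}}-\tfrac12\|g^t\|^2-\tfrac12\|g^{t+1}\|^2.
\]
Summing over $t\ge0$ gives
\[
\sum_{t\ge0}\|g^t\|^2\le\sum_k\ip{G_k}{h_k}+F(z_0)+\tfrac12\|g^0\|^2-\ip{g^0}{h_0}.
\]
By \eqref{basic}, the last three terms total at most $3F(z_0)+\frac12\|h_0\|^2\le3\Psi_0/E$. Multiply by $E$ and use $Eh_k=G_k+d_k$.
\end{proof}

Let $\sigma^2=1/28$. Let $\psi$ be the odd function on $[-\pi/2,\pi/2]$ given by
\[
\psi(\omega)=\min\{\sin\omega,\ \sigma^2/\sin\omega\}\qquad(0<\omega\le\pi/2).
\]

\begin{lemma}\label{lem6}\textbf{(A filter of small total weight)}
We have $\psi(\omega)=\sum_{j\ge0}\psi_j\sin((2j+1)\omega)$, where $\Lambda:=\sum_j|\psi_j|$ satisfies $3\Lambda\le\sqrt{6/7}$. After division by $\sin\omega$, the series converges in $L^1$.
\end{lemma}
\begin{proof}
Put $\omega_0=\arcsin\sigma$, and note that $\cos\omega_0\ge1/3$. Splitting the integrals at $\omega_0$ gives
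\[
\int_0^{\pi/2}\psi^2\le\frac{\sigma^3}{3\cos\omega_0}+\sigma^3\cos\omega_0\le\frac43\sigma^3,\qquad
\int_0^{\pi/2}(\psi')^2\le\sigma+\frac{\sigma^4}3\cot^3\omega_0\le\frac43\sigma.
\]
The functions $\sin((2j+1)\omega)$ form an orthogonal basis on $[0,\pi/2]$, and so do the functions $\cos((2j+1)\omega)$. Since $\psi(0)=0$, the cosine coefficients of $\psi'$ are $(2j+1)\psi_j$. Parseval's identity gives
\[
\sum_j\big((2j+1)^2+\sigma^{-2}\big)\psi_j^2\le\frac4\pi\cdot\frac83\sigma.
\]
Moreover, $\sum_j((2j+1)^2+\sigma^{-2})^{-1}=\frac{\pi\sigma}4\tanh\frac\pi{2\sigma}\le\frac{\pi\sigma}4$. Cauchy--Schwarz, as in the usual proof of Carlson's inequality, yields $\Lambda^2\le8\sigma^2/3=2/21$.

A remainder $R$ of the series satisfies $|R(\omega)|\le|\omega|^{1/2}\|R'\|_{L^2}$, and $\|R'\|_{L^2}\to0$. This proves the last claim.
\end{proof}

Set $z_k=0$ for $k<0$. For $k\in\mathbb Z$ define
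\[
r_k=\sum_{j\ge0}\psi_j(z_{k+1+j}-z_{k-j}),\qquad s_k=\sum_{j\ge0}|\psi_j|(z_{k+1+j}+z_{k-j}).
\]

\begin{lemma}\label{lem7}\textbf{(Comparison with distant iterates)}
Every decaying trajectory satisfies
\[
\sum_k\Big(\ip{J_k+\tfrac12G_k}{r_k}+\tfrac32\ip{G_k}{s_k}\Big)\le3\Lambda\cT.
\]
\end{lemma}
\begin{proof}
We have $J_k+\frac12G_k=\sum_{t<E}\phi_tg^{kE+t}$, where $\phi_t=(2t+1)/E-1/2$ and $|\phi_t|\le3/2$. The left side is the sum, over $k$, $t$ and $j$, of
\[
\big(\tfrac32|\psi_j|+\phi_t\psi_j\big)\ip{g^{kE+t}}{z_{k+1+j}}+\big(\tfrac32|\psi_j|-\phi_t\psi_j\big)\ip{g^{kE+t}}{z_{k-j}}.
\]
The two coefficients are nonnegative, do not depend on $k$, and add up to $3|\psi_j|$. Apply Fenchel--Young to both inner products. Since $F\ge0$ and $F(0)=0$, we have $\sum_kF(z_{k+n})\le\sum_kF(z_k)$ for every $n\in\mathbb Z$. Summing proves the lemma.
\end{proof}

\begin{lemma}\label{lem8}\textbf{(Dissipation of the linear part)}
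Put $u_k=z_k+d_k-\frac12r_k-\frac32s_k$. Every decaying trajectory satisfies
\begin{equation}\label{linear}
\sum_k\Big(\ip{G_k}{u_k}+\tfrac12\|d_k-r_k\|^2\Big)\le-\frac1{400}\sum_k\|z_k\|_A^2+C\sqrt{\Psi_0\Psi^*}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: extension to negative times.} Since $h_k\to0$, we have $h_k=A\sum_{n>k}z_n$ for $k\ge0$. For $k<0$, define $h_k$ by the same formula, and put $d_k=\Delta z_k+Az_{k+1}$ and $G_k=Eh_k-d_k$. Then $h_k=h_{-1}=h_0+Az_0$ for all $k<0$, and
\begin{equation}\label{hminus}
E\|h_{-1}\|_{A^\dagger}^2\le2\Psi_0.
\end{equation}
Also $d_{-1}=(I+A)z_0$, and $d_k=0$ for $k<-1$.

Since $z_k+d_k=(I+A)z_{k+1}$, we can write $u_k=\sum_{n\in\mathbb Z}U_nz_{k+n}$. The matrices $U_n$ are polynomials in $A$, and $\sum_n\|U_n\|\le\|I+A\|+4\Lambda\le3$. Using $A\sum_{k<0}z_{k+n}=h_{-1}-h_{n-1}$, we obtain
\[
\sum_{k<0}\ip{G_k}{u_k}=E\sum_n\ip{A^\dagger h_{-1}}{U_n(h_{-1}-h_{n-1})}-\ip{d_{-1}}{u_{-1}}.
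\]
By \eqref{hminus}, this is at most $C\sqrt{\Psi_0\Psi^*}$ in absolute value. The squares with $k<0$ are nonnegative. It therefore suffices to prove \eqref{linear} with the left sum taken over $\mathbb Z$.

\emph{Step 2: Fourier representation.} Expand in an orthonormal eigenbasis of $A$, and consider one scalar coordinate with eigenvalue $a\ge0$. Put $\hat z(\omega)=\sum_kz_k\exp(-2ik\omega)$ for $|\omega|\le\pi/2$, and let $\eta(\omega)=\sum_j|\psi_j|\cos((2j+1)\omega)$. The transforms of $d$, $r$ and $u$ equal $\exp(i\omega)\hat z(\omega)$ multiplied, respectively, by
\[
a\cos\omega+i(2+a)\sin\omega,\qquad 2i\psi,\qquad X+iY,
\]
where $X=(1+a)\cos\omega-3\eta$ and $Y=(1+a)\sin\omega-\psi$.

The sequence $h$ need not be square summable, so we treat it directly. Let $R_n=\sum_kz_kz_{k+n}=R_{-n}$. From $h_k=a\sum_{n>k}z_n$ we get
\begin{align*}
\sum_{k\in\mathbb Z}h_k(z_{k+1+j}+z_{k-j})&=a\sum_{n\in\mathbb Z}R_n=a\hat z(0)^2,\\
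\sum_{k\in\mathbb Z}h_k(z_{k+1+j}-z_{k-j})&=a\sum_{|n|\le j}R_n=\frac a\pi\int_{-\pi/2}^{\pi/2}\frac{\sin((2j+1)\omega)}{\sin\omega}|\hat z|^2\,d\omega.
\end{align*}
The sequence $u$ is an absolutely convergent combination of these sums and differences. By Lemma \ref{lem6} we may sum under the integral. Applying Parseval's identity to the other terms gives
\begin{equation}\label{fourier}
\sum_{k\in\mathbb Z}\Big((Eh_k-d_k)u_k+\tfrac12(d_k-r_k)^2\Big)=\tfrac12X(0)Ea\hat z(0)^2+\frac1\pi\int_{-\pi/2}^{\pi/2}\Xi\,|\hat z|^2\,d\omega,
\end{equation}
where
\[
\Xi=\frac{EaY}{2\sin\omega}-aX\cos\omega-(2+a)Y\sin\omega+\tfrac12a^2\cos^2\omega+\tfrac12\big((2+a)\sin\omega-2\psi\big)^2.
\]

\emph{Step 3: the sign of $\Xi$.} Substituting $X$ and $Y$ and collecting terms gives
\[
\Xi=\Big(1-\frac\psi{\sin\omega}\Big)\Big(\frac{Ea}2-2\psi\sin\omega\Big)-a\Big(1+\frac a2-\frac{Ea}2+\psi\sin\omega-3\eta\cos\omega\Big).
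\]
The first product vanishes if $|\sin\omega|\le\sigma$. Otherwise its first factor is positive, and its second factor is $Ea/2-1/14\le0$. The last parenthesis is at least $13/14-\sqrt{6/7}>1/400$. Hence $\Xi\le-a/400$.

Finally, $X(0)\le2$. Summed over all coordinates, the first term on the right of \eqref{fourier} is thus at most $E\|h_{-1}\|_{A^\dagger}^2\le2\Psi_0$. This proves \eqref{linear}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm2}
There are absolute constants $C,c>0$ with the following property. If $\beta=1$, $\alpha\le1/L$ and $E\|I-Z\|\le1/8$, then exact MUSIC \eqref{m1}--\eqref{m2} satisfies, for all $k\ge0$,
\[
\sum_{i=1}^N\|x_i^{kE}-x^*\|^2\le C\exp\Big(-ck\min\Big\{\mu\alpha E,\frac\gamma{\alpha L}\Big\}\Big)\Psi_0.
\]
\end{theorem}
\begin{proof}
Consider a decaying trajectory. Lemmas \ref{lem2} and \ref{lem5} give
\[
\cT\le3\Psi_0+\sum_k\Big(\ip{G_k}{z_k+d_k}+\ip{J_k}{d_k}-\tfrac12\|J_k\|^2\Big).
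\]
Use $\ip{J_k}{d_k}-\frac12\|J_k\|^2\le\ip{J_k}{r_k}+\frac12\|d_k-r_k\|^2$, and bound $\sum_k\ip{J_k}{r_k}$ by Lemma \ref{lem7}. We obtain
\[
(1-3\Lambda)\cT\le3\Psi_0+\sum_k\Big(\ip{G_k}{u_k}+\tfrac12\|d_k-r_k\|^2\Big).
\]
Here $1-3\Lambda>1/14$, and $\sum_k\|\bar z_k\|_A^2\le\sum_k\|z_k\|_A^2$. Lemma \ref{lem8} therefore yields $\cD\le C\sqrt{\Psi_0\Psi^*}$. By Lemma \ref{lem3}, $\Psi^*\le C\cD<\infty$, so \eqref{key} holds. Lemma \ref{lem4} completes the proof.
\end{proof}

The hypothesis can be met on any connected network by making the weights lazy.

\begin{corollary}\label{cor1}
Let $W$ be symmetric and doubly stochastic, with spectral gap $\gamma_W=1-\lambda_2(W)>0$. Choose
\[
E=\Big\lceil\tfrac14\sqrt{\kappa\gamma_W}\Big\rceil,\qquad
\alpha=\frac1{4E}\sqrt{\frac{\gamma_W}{\mu L}},\qquad
\overline W=I-\frac{I-W}{16E}.
\]
Then exact MUSIC with $\beta=1$ reaches $\|x^{kE}-\mathbf x^*\|^2\le\epsilon\Psi_0$, for $\epsilon\le1/2$, in $O(\sqrt{\kappa/\gamma_W}\log(1/\epsilon))$ rounds. Each agent evaluates $O((\kappa+\sqrt{\kappa/\gamma_W})\log(1/\epsilon))$ gradients.
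\end{corollary}
\begin{proof}
We have $\alpha L\le1$, $Eb\le1/8$ and $\gamma=\gamma_W/(16E)$. Both terms in \eqref{nu} equal $\frac14\sqrt{\gamma_W/\kappa}$.
\end{proof}

\subsection{Discussion}

\subsubsection{Tightness of the rate}
Neither term in \eqref{nu} can be improved.

\begin{proposition}\label{prop1}
For every $Z$, $E$ and $\alpha\le1/L$, some quadratic problem and starting point satisfy $\limsup_k\|x^{kE}-\mathbf x^*\|^{1/k}\ge1-2\nu$.
\end{proposition}
\begin{proof}
For $f_i=\frac\mu2\|\cdot\|^2$ and a common nonzero starting point, the factor per round is $(1-m)^E\ge1-mE$.

For the other term, apply Lemma \ref{lem1} with $\ell$ in place of $m$ and with $\lambda=\gamma$. The roots satisfy
\[
(1-X_1)(1-X_2)=\gamma q,\qquad (1-X_1)+(1-X_2)\ge1-\rho=\ell q.
\]
One of the numbers $|1-X_i|$ is at least $\ell q/2$, so the other is at most $2\gamma/\ell$.
\end{proof}

In Theorem \ref{thm2} we have $\nu\le8^{-1/2}$, and hence $1-2\nu\ge\exp(-4\nu)$. The worst-case exponent is therefore $\Theta(\nu)$.

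\subsubsection{Necessity of a stronger condition for full steps}
One might hope that Theorem \ref{thm2} holds up to the threshold of Theorem \ref{thm1}. It does not.

\begin{proposition}\label{prop2}
Fix $s\in(3,4)$. For every sufficiently large $E$, there is a problem with $N=p=2$, $\kappa=E^2$, $Eb<s$ and $(E+2)b<4$ on which exact MUSIC with $\beta=1$ and $\alpha=1/L$ has a nonconstant orbit with a period of three rounds.
\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\zeta=\exp(2\pi i/3)$, $a=s/E$ and $m=E^{-2}$. Let $K$ be the triangle $\{e:\re(\zeta^je)\le1,\ j=0,1,2\}$, with projection $\Pi_K$. The function
\[
\varphi(e)=\tfrac m2|e|^2+\tfrac{1-m}2\operatorname{dist}(e,K)^2
\]
is $m$-strongly convex and $1$-smooth, and $e-\nabla\varphi(e)=(1-m)\Pi_Ke$.

Let $\overline W$ have eigenvalues $1$ and $1/(1+a)$. For $z_0,h_0\in\mathbb C$ chosen below, set $f_1(x)=L(\varphi(x)-\ip{h_0}{x})$, $f_2(x)=f_1(-x)$ and $x^0=(z_0,-z_0)$. Then $x^*=0$ and the two agents remain opposite. The first agent follows \eqref{err} with $F=\varphi$ and $A=a$.

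Take $\rho,q$ as in Lemma \ref{lem1}. Put $z_0=\zeta^{-1}z$ and $h_0=az/(1-\zeta)$, where $z$ solves the real linear system
\begin{equation}\label{cycle}
(1+a)\re z=1-m+\re h_0,\qquad (1+a)\im z=\im(\rho z_0+qh_0).
\end{equation}
As $E\to\infty$, this system tends to $\re z=1$ and $(3-s)\im(\exp(i\pi/6)z)=0$, which is nonsingular. Hence
\[
z\to1-i/\sqrt3,\qquad z_0\to-1-i/\sqrt3,\qquad Eh_0\to2s/3>2.
\]
For large $E$ we have $\re(\zeta h_0)<0$ and $\re h_0>m$. By \eqref{cycle}, $\re(\zeta z_0)=\re z=1-m+\re(\zeta h_0)<1$. The other two constraints are strict in the limit, so $z_0\in K$.

While the iterates are in $K$, they obey $e^{t+1}=(1-m)e^t+h_0$. They preserve $\re(\zeta e^t)<1$, and they follow the segment between $\pm1-i/\sqrt3$ up to $o(1)$. They therefore leave $K$ through the side $\re e=1$, near an interior point of that side, at a time $(3/s+o(1))E<E-1$. For the rest of the round they stay just beyond this side, and $\Pi_K$ only resets the real part to $1$.

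Now $(1+a)z_1=(1-m)\Pi_Ke^{E-1}+h_0$. Its real and imaginary parts are the right sides of \eqref{cycle}. Thus $z_1=z=\zeta z_0$ and $h_1=h_0-az=\zeta h_0$. By rotational symmetry, $(z_k,h_k)=\zeta^k(z_0,h_0)$ for all $k$.
\end{proof}

\subsubsection{Communication complexity}
A topology-independent count of $O((\kappa/E)\log(1/\epsilon))$ rounds is stated in \cite{music}. For $\alpha=1/L$ and $Eb\le1/8$, Theorem \ref{thm2} and Proposition \ref{prop1} show that the worst-case count for exact convergence is
\[
\Theta\Big(\Big(\frac\kappa E+\frac1\gamma\Big)\log\frac1\epsilon\Big)\qquad(\epsilon\to0).
\]
Local updates thus give a linear saving until $E$ is of order $\kappa\gamma$.

The order in Corollary \ref{cor1} matches the worst-case lower bound of \cite{scaman}, as do the methods of \cite{scaman,opapc}. Exact MUSIC reaches it with a fixed schedule, one vector per round, and no additional momentum variable. The bound also has no additive term $1/\gamma_W$, which appears in the tuned bounds of \cite{proxskip,flexatc}.

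\subsubsection{Choices of $E$ and $\overline W$}
By Theorems \ref{thm1} and \ref{thm2}, weights with $b$ of order $1/E$ are both the strongest admissible ones and sufficient for convergence. Reaching this order matters. Indeed,
\[
\nu^3\le(mE)^2\,\frac b\ell\le\frac{E^2b}{\kappa^2}.
\]
By Proposition \ref{prop1}, every choice with $b=O(E^{-2})$ needs $\Omega(\kappa^{2/3}\log(1/\epsilon))$ rounds for large $\kappa$. The square-root dependence on $\kappa$ therefore lies outside the range suggested by \cite{upad}.

\section{Conclusion and future work}\label{V}

With full bias correction, exact MUSIC converges linearly to the minimizer itself. Its small-step stability threshold is $(E+2)b=4$. For $Eb\le1/8$ it accepts the step size $1/L$, and its worst-case exponent is determined up to an absolute constant on every network. Closing the gap between $1/8$ and $3$ remains open. So do extensions to stochastic gradients and to agents that perform different numbers of local updates.

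\end{document}
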